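# List Decoding for Constrained Oblivious Arbitrarily Varying MACs: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Zhang's inner and outer bounds for list decoding over two-user arbitrarily varying multiple access channels (AVMACs) with input and state constraints. Alphabets are finite, codes are deterministic, and the error probability is averaged over messages. Achievability follows from one typicality test and one moment estimate for the error probability of a random code. The converse uses a subcode whose coordinates are nearly pairwise independent. It is stronger than the original converse, because it needs only weak symmetrizability. The inner bound requires the cost of symmetrization to exceed the jammer's budget strictly, and the outer bound concerns pairs of positive rates. The printed definition of symmetrizability needs corrections, which we state and justify by counterexamples.

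## I. Introduction

In an oblivious AVMAC, two users transmit to one receiver while a jammer chooses the channel states. The jammer knows the code but not the messages. The receiver may output $L$ message pairs, and the jammer defeats it by making $L+1$ pairs look equally likely. Under a state constraint, what matters is the cost of doing so. Zhang [Zha20] bounded the capacity region in terms of this cost.

The hard part of achievability is to find one code that works against exponentially many state sequences. The established method, due to Csiszár and Narayan [CN88], first constructs a codebook satisfying counting bounds for all joint types and then splits the error analysis by type. In [Zha20] this takes thirteen counting bounds, whose proof is omitted, followed by a long case analysis.

We avoid both steps. Fix a state sequence and reveal a bounded number of codewords of a random code. An error then requires one of three events:

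1. A transmitted message is among those revealed.
2. The transmission is atypical jointly with the revealed codewords.
3. A codeword that is neither revealed nor transmitted fits the output.

Each event is exponentially unlikely by a textbook estimate, and *the exponent does not depend on how many codewords were revealed*. A short induction bounds the $k$-th moment of the error probability by $2^{-ckn}$. A large constant $k$ then pays for the union bound over state sequences.

For the converse, we keep only the codewords that take prescribed values in a few coordinates. On this subcode the cost of a symmetrizing attack concentrates around its mean. This gives both the zero-rate converse of [Zha20] and the outer bound, which is stated there without proof. We do not treat the Gaussian extension sketched in [Zha20].

## II. Problem formulation

An AVMAC consists of finite alphabets $\mathcal X,\mathcal Y,\mathcal S,\mathcal Z$ and a memoryless channel $W(z|x,y,s)$. There are nonnegative costs $f_1,f_2,g$ on $\mathcal X,\mathcal Y,\mathcal S$, with budgets $\Gamma_1,\Gamma_2,\Lambda$. The cost of a word is the average cost of its letters. A word is *legal* if its cost is within the corresponding budget.

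We use the usual normalization
$$\Gamma_1>\min f_1,\qquad \Gamma_2>\min f_2,\qquad \Lambda>\min g .$$
This excludes no channel. If a budget equals the minimum cost, delete the letters that cannot be used, and replace the cost by $0$ and the budget by $1$.

Fix a list size $L\ge1$. A code of blocklength $n$ has disjoint message sets $\mathcal M,\mathcal W$ of sizes $M_1,M_2$, and legal codewords $\underline x_m\in\mathcal X^n$ and $\underline y_w\in\mathcal Y^n$. Its decoder maps each $\underline z\in\mathcal Z^n$ to a set $\mathrm{Dec}(\underline z)$ of at most $L$ message pairs. Put
$$P_e(\underline s)=\frac1{M_1M_2}\sum_{m,w}\sum_{\underline z}W^{\otimes n}(\underline z|\underline x_m,\underline y_w,\underline s)\,\mathbf 1\{(m,w)\notin \mathrm{Dec}(\underline z)\}.\tag{1}$$
The *error* of the code is the maximum of $P_e(\underline s)$ over legal $\underline s$.

A pair $(R_1,R_2)$ of nonnegative rates is *achievable* if some sequence of codes with $n\to\infty$ has vanishing error and $\liminf \frac1n\log M_i\ge R_i$ for $i=1,2$. The capacity region is the set of achievable pairs.

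## III. Organization of the paper

Sec. IV discusses earlier work, and Sec. V defines the bounds. Secs. VI and VII give notation and two elementary lemmas. Sec. VIII proves the theorems and compares them with the statements in [Zha20]. Sec. IX lists what remains open.

## IV. Prior work

### A. Arbitrarily varying channels

Symmetrizing attacks go back to Ericson [Eri85]. Csiszár and Narayan [CN88] determined the single-user capacity under constraints. Hughes [Hug97] treated list decoding without constraints, and Sarwate and Gastpar [SG12] introduced weak and strong symmetrizability for the constrained case.

For two users and unique decoding, see [AC99] without constraints and [PS19] with them. List decoding without constraints was studied by Nitinawarat [Nit10] and by Cai [Cai16], who introduced symmetrizability with respect to bipartite graphs. Zhang [Zha20] added constraints.

Closest to our converse is the work of Zhang, Jaggi and Budkuley [ZJB20]. They found the smallest list size for one constrained user, using mixtures of product distributions and a generalized Plotkin bound. Their matching upper bound on the rate is conditional on a combinatorial conjecture.

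### B. Techniques

Our decoder is the two-stage decoder of [CN88, Hug97, Nit10, Zha20], with one $\ell_1$ test in place of the divergence and mutual information tests. The reason that its list is short is the same as in those papers.

Lemma 1 adapts the high-moment argument of Janson, Oleszkiewicz and Ruciński [JOR04] for subgraph counts. Langberg [Lan06] earlier applied related concentration results to oblivious binary channels.

Lemma 2 is a form of the pinning lemma [Mon08, RT12], a relative of the wringing technique [Ahl82]. Our contribution is the use of these two tools for this problem. Both are proved below.

## V. Main results

An *input distribution* is a law $P=P_UP_{X|U}P_{Y|U}$, where $U$ ranges over any finite set $\mathcal U$. It is *admissible* if $\mathbb E f_1(X)\le\Gamma_1$ and $\mathbb E f_2(Y)\le\Gamma_2$. Let $\mathcal R(P)$ be the set of nonnegative pairs satisfying
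$$R_1\le\min I(X;Z|Y,U),\quad R_2\le\min I(Y;Z|X,U),\quad R_1+R_2\le\min I(X,Y;Z|U).\tag{2}$$
Each minimum is over $P_{S|U}$ with $\mathbb E g(S)\le\Lambda$, and the joint law is $P\,P_{S|U}W$.

Let $\mathcal B=(\mathcal I,\mathcal J,\mathcal E)$ be a bipartite graph. Throughout, graphs have no isolated vertices. Label the vertices by letters $x_i\in\mathcal X$ and $y_j\in\mathcal Y$. For an edge $e=(i,j)$, let $v_e=(x^{\mathcal I\setminus i},y^{\mathcal J\setminus j})$ be the labels of the other vertices.

A *symmetrizer* of $\mathcal B$ is a family of kernels $Q=(Q_e)_{e\in\mathcal E}$ such that, for every labelling and every $z$,
$$\sum_s W(z|x_i,y_j,s)\,Q_e(s|v_e)\quad\text{is the same for all }e=(i,j)\in\mathcal E.\tag{3}$$
The symmetrizers form a compact convex set $\mathcal Q(\mathcal B)$, which may be empty.

Given $P$, choose $Q^{(u)}\in\mathcal Q(\mathcal B)$ for each $u$. Draw $U$, label the vertices independently according to $P_{X|U}$ and $P_{Y|U}$, and draw $S_e\sim Q^{(U)}_e(\cdot|V_e)$. The *symmetrization cost* is
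$$\Lambda_L(P)=\min_{\mathcal B:\,|\mathcal E|=L+1}\ \min_{(Q^{(u)})_u}\ \max_{e\in\mathcal E}\ \mathbb E g(S_e),$$
with $\min\emptyset=\infty$. Because the labels are independent given $U$, this is the cost behind *weak* symmetrizability.

Our inner and outer bounds are
$$C_{>}=\bigcup_{\substack{P\text{ admissible}\\ \Lambda_L(P)>\Lambda}}\mathcal R(P),\qquad\qquad C_{\ge}=\bigcup_{\substack{P\text{ admissible}\\ \Lambda_L(P)\ge\Lambda}}\mathcal R(P).$$
We prove that the interior of $C_>$ is achievable and that $C_\ge$ contains every achievable pair of positive rates.

## VI. Notation

Random variables are capital letters, and words of length $n$ are underlined. The $t$-th letter of $\underline X$ is $X_t$. The joint type of several words is denoted by $\tau$ with those words as subscripts. Logarithms are binary, interiors are taken in $\mathbb R^2$, and $g_*=\max g$.

## VII. Preliminaries

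**Method of types.** Let $\underline A$ have independent letters in a finite set $\Omega$. Hoeffding's inequality, applied to each subset of $\Omega$, gives
$$\Pr\big[\|\tau_{\underline A}-\mathbb E\tau_{\underline A}\|_1>\eta\big]\le 2^{|\Omega|}e^{-n\eta^2/2}.\tag{4}$$
Suppose also that $\underline u,\underline v$ are fixed words and $A_t\sim p(\cdot|u_t)$. Then
$$\Pr\big[I(A;V|U)\ge r\text{ under }\tau_{\underline u,\underline v,\underline A}\big]\le (n+1)^{O(1)}2^{-nr}.\tag{5}$$
Indeed, a joint type $\tau$ has probability at most $2^{-nD(\tau_{A|UV}\|p\,|\,\tau_{UV})}$ [CK11, Ch. 2], and this divergence is at least $I(A;V|U)$.

**Moments.**

**Lemma 1.** Let $F\ge0$ be a function of finitely many finite-valued random variables $(\xi_a)$, and let $k\ge1$ be an integer. Suppose that for every set $D$ of at most $4k$ indices there are finitely many functions $\psi_\ell\ge0$ such that

- $F\le\sum_\ell\psi_\ell$;
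- each $\psi_\ell$ depends only on $\xi_D$ and at most four further variables;
- $\sum_\ell\mathbb E[\psi_\ell\mid\xi_D]\le\beta$ for every value of $\xi_D$.

Then $\mathbb E F^k\le\beta^k$.

*Proof.* We show by induction on $j\le k$ that $\mathbb E[F^j\mid\xi_D]\le\beta^j$ whenever $|D|\le4(k-j)$. The case $j=0$ is trivial. For $j\ge1$, let $D_\ell$ consist of $D$ and the further indices of $\psi_\ell$, so that $|D_\ell|\le4(k-j+1)$. Then
$$\mathbb E[F^j\mid\xi_D]\le\sum_\ell\mathbb E\Big[\psi_\ell\;\mathbb E[F^{j-1}\mid\xi_{D_\ell}]\;\Big|\;\xi_D\Big]\le\beta\cdot\beta^{j-1}.$$
Take $j=k$ and $D=\emptyset$. ∎

**Pinning.** For a codebook over $\mathcal X$, let $\underline X$ be the codeword of a uniform message, and put $\rho=n^{-2}\sum_{t,t'}I(X_t;X_{t'})$.

**Lemma 2.** For every integer $k\ge1$, some subcode containing at least a fraction $\frac12|\mathcal X|^{-k}$ of the messages has $\rho\le\frac2k\log|\mathcal X|$.

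*Proof.* For all coordinates $t,t_1,\dots,t_k$, the chain rule gives
$$\sum_{j=1}^kI(X_t;X_{t_j}\mid X_{t_1},\dots,X_{t_{j-1}})\le\log|\mathcal X|.$$
Averaging over the coordinates, we find $j$ and $t_1,\dots,t_{j-1}$ with
$$n^{-2}\sum_{t,t'}I(X_t;X_{t'}\mid X_{t_1},\dots,X_{t_{j-1}})\le\tfrac1k\log|\mathcal X|.$$
Partition the messages by their letters at $t_1,\dots,t_{j-1}$. The left side is the weighted mean of $\rho$ over the classes. Classes of weight below $\frac12|\mathcal X|^{-k}$ have total weight below $\frac12$, so one of the other classes satisfies the claim. ∎

## VIII. List decoding under input and state constraints

Both theorems concern the finite-alphabet model of Sec. II.

**Theorem 3 (Achievability).** Let $(R_1,R_2)$ lie in the interior of $C_>$. For all large $n$ there is a code with list size $L$, with $M_i=\lceil L2^{nR_i}\rceil$, and with error $2^{-\Omega(n)}$.

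**Theorem 4 (Converse).**

(a) Every achievable pair with $R_1,R_2>0$ lies in $C_\ge$.

(b) Suppose $\Lambda_L(P)<\Lambda$ for every admissible $P$. Then there are $\epsilon_0>0$ and $n_0$ such that every code with list size $L$ and $n,M_1,M_2\ge n_0$ has error at least $\epsilon_0$.

### A. Decoding rules

Let $(R_1,R_2)$ be as in Theorem 3. Both rates are positive, and (2) holds strictly for some admissible $P$ with $\Lambda_L(P)>\Lambda$.

Discard the values of $U$ that have probability zero. Mix $P_{X|U}$ and $P_{Y|U}$ with small multiples of full-support laws whose costs are strictly within budget. For fixed $P_U$, the minima in (2) and in the definition of $\Lambda_L(P)$ are taken over fixed compact sets, so the strict inequalities persist.

We may therefore assume that $P$ has full support, that both input constraints are strict, and that each inequality in (2) has slack greater than $2\delta$ for some $\delta>0$. For each $n$ fix $\underline u\in\mathcal U^n$, with $\tau_{\underline u}\to P_U$.

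Let $\eta>0$, and let $\underline v$ be a tuple of words. We say that $(\underline x,\underline y)$ **explains $\underline z$ given $\underline v$** if some legal $\underline s$ satisfies
$$\big\|\tau_{\underline u,\underline v,\underline s,\underline x,\underline y,\underline z}-\tau_{\underline u,\underline v,\underline s}\,P_{X|U}P_{Y|U}W\big\|_1\le\eta.\tag{6}$$
Marginalization does not increase $\ell_1$ distance, so this property survives the deletion of words from $\underline v$.

A message pair is a *candidate* if its codewords explain $\underline z$ given the empty tuple.

**Decoder.** Output a candidate $(m,w)$ if, for every set $\mathcal F$ of $L+1$ candidates containing it, $(\underline x_m,\underline y_w)$ explains $\underline z$ given the codewords of the messages other than $m,w$ that occur in $\mathcal F$.

### B. Codebook construction

Draw all letters of all codewords independently. The $t$-th letter has law $P_{X|U=u_t}$ for the first user and $P_{Y|U=u_t}$ for the second. Illegal codewords are replaced at the end of Sec. VIII-D.

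### C. Unambiguity of decoding

**Lemma 5.** There is $\eta>0$ such that the following hold for all large $n$, all codebooks and all $\underline z$.

(a) The codewords of a candidate are legal, and their joint type with $\underline u,\underline z$ satisfies
$$I(X;Y,Z|U)>R_1+2\delta,\quad I(Y;X,Z|U)>R_2+2\delta,\quad I(X,Y;Z|U)>R_1+R_2+2\delta.$$

(b) The decoder outputs at most $L$ pairs.

*Proof.* Otherwise (a) or (b) fails along a sequence with $\eta\to0$ and $n\to\infty$.

Suppose (a) fails. Along a subsequence, the joint types in (6) converge to a law $P\,P_{S|U}W$ with $\mathbb Eg(S)\le\Lambda$. This law satisfies both input constraints and all three inequalities strictly. So do all nearby types, a contradiction.

Suppose (b) fails. Take $L+1$ output pairs and regard them as the edges of a bipartite graph on their messages. Each edge $e$ explains $\underline z$ given the codewords at the other vertices, with some legal $\underline s_e$. Along a subsequence, the graph is a fixed $\mathcal B$ and the joint type of all these words converges. In the limit, $\mathbb Eg(S_e)\le\Lambda$ for each $e=(i,j)$, and by (6)
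$$P_{U,V_e,S_e,X_i,Y_j,Z}=P_{U,V_e,S_e}\,P_{X|U}\,P_{Y|U}\,W.\tag{7}$$

Every vertex lies on an edge. By (7), given $U$, each label therefore has the prescribed law and is independent of the collection of all other labels. Hence the labels are mutually independent given $U$, and every labelling has positive probability.

Put $Q^{(u)}_e=P_{S_e|V_e,U=u}$. By (7), the sum in (3) equals the conditional probability of $z$ given $u$ and the labelling, which does not depend on $e$. So each $Q^{(u)}$ is a symmetrizer, and $\Lambda_L(P)\le\max_e\mathbb Eg(S_e)\le\Lambda$. This is a contradiction. ∎

### D. Achievability

Fix $\eta$ from Lemma 5. Choose a constant $c$, and then an integer $k$, with
$$0<c<\min\{R_1,R_2,\delta,\eta^2/2\},\qquad ck/2>\log|\mathcal S|.$$
Fix a legal $\underline s$. We apply Lemma 1 to $F=P_e(\underline s)$, with the codewords as the variables.

Let $D\subseteq\mathcal M\cup\mathcal W$ have at most $4k$ elements. When $(m,w)$ is sent, call a message *new* if it lies outside $D\cup\{m,w\}$. An error implies one of the following events.

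- **E1.** $m\in D$ or $w\in D$.
- **E2.** $m,w\notin D$, and $(\underline X_m,\underline Y_w)$ does not explain the output given the codewords of $D$.
- **E3$(m',w')$.** The pair $(m',w')$ contains a new message and is a candidate.

To see this, suppose none of them occurs. Then $(m,w)$ is a candidate, and every other message occurring in a candidate lies in $D$. Since (6) survives deletion, $(m,w)$ passes every test of the decoder.

Bound the indicator in (1) by the sum of the indicators of these events. Each resulting term is nonnegative and depends only on the codewords of $D\cup\{m,w,m',w'\}$. It remains to bound the expectation of the sum given the codewords of $D$.

*E1* contributes at most $4k/M_1+4k/M_2$.

*E2* contributes $O_k(e^{-n\eta^2/2})$. Indeed, use the true $\underline s$ in (6), with $\underline v$ the codewords of $D$. The triples of input and output letters are independent over time, and the second term of (6) is the expectation of the first. So (4) applies.

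For *E3*, condition also on $m$, $w$, their codewords and the output. The codewords of new messages are still independent, with their original laws. Lemma 5(a) and (5) give the following bounds.

| New messages | Number of pairs, at most | Probability of being a candidate, at most |
|---|---|---|
| $m'$ only | $(4k+1)M_1$ | $n^{O(1)}2^{-n(R_1+2\delta)}$ |
| $w'$ only | $(4k+1)M_2$ | $n^{O(1)}2^{-n(R_2+2\delta)}$ |
| both | $M_1M_2$ | $n^{O(1)}2^{-n(R_1+R_2+2\delta)}$ |

So E3 contributes at most $2^{-n\delta}$ for large $n$.

The total is at most $2^{-cn}$ for large $n$, uniformly in $\underline s$, in $D$ and in the codewords of $D$. Lemma 1 gives $\mathbb E\,P_e(\underline s)^k\le2^{-ckn}$. By Markov's inequality and a union bound,
$$\Pr\big[P_e(\underline s)>2^{-cn/2}\text{ for some legal }\underline s\big]\le|\mathcal S|^n2^{-ckn/2}<1.$$

Fix a codebook outside this event, together with its decoder. By Lemma 5(b), the list size is at most $L$. By Lemma 5(a), a pair with an illegal codeword is never output, so it is already counted as an error. The encoders may therefore send any legal word in place of an illegal one without increasing (1). This proves Theorem 3. ∎

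### E. Converse

Consider a sequence of codes with $n,M_1,M_2\to\infty$, with error $\epsilon\to0$, and with $\liminf\frac1n\log M_i\ge R_i\ge0$. We show that $(R_1,R_2)\in C_\ge$.

This gives (a). It also gives (b): if the conclusion of (b) failed, such a sequence would exist with $R_1=R_2=0$, whereas the hypothesis of (b) says that $C_\ge$ is empty.

**Step 1: the jammer's cost concentrates.** Apply Lemma 2 to both codebooks. The code sizes shrink, and the error grows, by a factor of at most $4|\mathcal X|^k|\mathcal Y|^k$. Let $k\to\infty$ slowly enough to preserve the assumptions on the sequence. The two codebooks then also satisfy $\rho_1,\rho_2\to0$.

Consider the following attacks. The jammer draws at most $L$ uniform messages from each message set, all independently. Let $V_t$ be the tuple of $t$-th letters of their codewords. Given these messages, he draws $S_t\sim q_t(\cdot|V_t)$ independently over $t$, for some kernels $q_t$.

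For $t\ne t'$, data processing and the independence of the messages give
$$I(S_t;S_{t'})\le I(V_t;V_{t'})\le L\big(I(X_t;X_{t'})+I(Y_t;Y_{t'})\big).$$
By Pinsker's inequality, $\mathrm{Cov}(g(S_t),g(S_{t'}))\le g_*^2\sqrt{2I(S_t;S_{t'})}$. By Jensen's inequality,
$$\mathrm{Var}\,g(\underline S)\le g_*^2\Big(\tfrac1n+\sqrt{2L(\rho_1+\rho_2)}\Big)\to0.$$
Chebyshev's inequality bounds the probability that $\underline S$ is illegal. Hence, for fixed $\gamma>0$,
$$\mathbb Eg(\underline S)\le\Lambda-\gamma\quad\Longrightarrow\quad\Pr[\text{error under }\underline S]\le\epsilon+\gamma^{-2}\,\mathrm{Var}\,g(\underline S)\to0.\tag{8}$$

**Step 2: the codes nearly satisfy the conditions of $C_\ge$.** Associate with an input distribution $P$ the following finitely many *margins*.

- The input margins are $\Gamma_1-\mathbb Ef_1(X)$ and $\Gamma_2-\mathbb Ef_2(Y)$.
- The rate margins are $\min_{P_{S|U}}\max\{I(X;Z|Y,U)-R_1,\ \mathbb Eg(S)-\Lambda\}$ and its analogues for the other two bounds in (2). Here $P_{S|U}$ is unrestricted.
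- The graph margins are $\min_{(Q^{(u)})}\max_e\,(\mathbb Eg(S_e)-\Lambda)$, one for each $\mathcal B$ with $L+1$ edges and $\mathcal Q(\mathcal B)\neq\emptyset$.

It suffices to find $P$ with all margins nonnegative. Such a $P$ is admissible and has $\Lambda_L(P)\ge\Lambda$. It also satisfies (2). Otherwise, mixing a violating $P_{S|U}$ with a little of the cheapest state would make a rate margin negative.

Let $P_n$ be the input distribution in which $U$ is uniform on $\{1,\dots,n\}$ and, given $U=t$, the inputs are the $t$-th letters of independent uniform codewords. Its input margins are nonnegative. We claim that every margin of $P_n$ has $\liminf\ge0$. Suppose instead that some margin is at most $-\gamma<0$ along a subsequence.

*A rate margin.* Let the jammer draw independent states $S_t\sim P_{S|U=t}$ from the minimizer. By (8), the error probability $\epsilon'$ tends to $0$. For the first rate margin, Fano's inequality for lists and the memorylessness of the channel give
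$$(1-\epsilon')\log M_1-1-\log L\le I(m;\underline Z\mid w)\le\sum_tI(X_t;Z_t|Y_t)\le n(R_1-\gamma),$$
where $m,w$ are the uniform messages. This contradicts $\liminf\frac1n\log M_1\ge R_1$. The other two rate margins are handled in the same way, using $I(w;\underline Z\mid m)$ and $I(m,w;\underline Z)$.

*A graph margin.* Let $(Q^{(t)})_t$ be the minimizer. Assign independent uniform messages $m_i,w_j$ to the vertices of $\mathcal B$. In experiment $e=(i,j)$, the users send $(m_i,w_j)$, and the jammer applies the kernels $Q^{(t)}_e$ to the codewords at the other vertices. This is an attack as in Step 1, with mean cost at most $\Lambda-\gamma$. By (8), $(m_i,w_j)$ is on the list with probability $1-o(1)$.

By (3), the joint law of all the messages and the output is the same in every experiment. Under this law, all $L+1$ pairs are therefore on the list with probability $1-o(1)$. They are also distinct with probability $1-o(1)$, since $M_1,M_2\to\infty$. This contradicts the list size and proves the claim.

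**Step 3: passing to the limit.** Write $p_u=(P_{X|U=u},P_{Y|U=u})$. Every margin has the form
$$\min_{(\theta_u)\in\Theta^{\mathcal U}}\ \max_a\ \sum_uP_U(u)\,\phi_a(p_u,\theta_u).$$
Here $\Theta$ is compact and convex, $a$ ranges over a finite set, and each $\phi_a$ is continuous and is convex in $\theta$. For an input margin, $\Theta$ is a point. By the minimax theorem for continuous convex-concave functions on compact convex sets, the margin equals
$$\max_\alpha\ \mathbb E\,h_\alpha(p_U),\qquad h_\alpha(p)=\min_{\theta\in\Theta}\sum_a\alpha_a\phi_a(p,\theta),\tag{9}$$
where $\alpha$ ranges over probability vectors. The function $h_\alpha(p)$ is uniformly continuous in $(\alpha,p)$.

Pass to a subsequence along which, for each margin, a maximizing $\alpha$ for $P_n$ converges. Let $H(p)$ be the vector with one entry $h_\alpha(p)$ for each margin, taken at the limiting $\alpha$. By Step 2, every limit point of the vectors $\mathbb E_{P_n}H(p_U)$ has nonnegative entries.

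These vectors lie in the convex hull of the compact range of $H$, and this hull is compact by Carathéodory's theorem. So some finite convex combination $\sum_uP_U(u)H(p_u)$ has nonnegative entries. It defines an input distribution whose margins are all nonnegative, by (9). This proves Theorem 4. ∎

**Corollary 6.** Fix the channel, the costs, $\Gamma_1,\Gamma_2$ and $L$. For all but countably many $\Lambda>\min g$, the capacity region has the same interior as $C_>$.

*Proof.* For $\Lambda'<\Lambda$ we have $C_>(\Lambda)\subseteq C_\ge(\Lambda)\subseteq C_>(\Lambda')$. The area of the interior of $C_>(\Lambda)$ is therefore monotone in $\Lambda$, and hence continuous outside a countable set. At a point of continuity, the interiors of $C_>$ and $C_\ge$ have equal area.

These interiors then coincide. Indeed, $C_>$ is closed under decreasing the rates. A point interior to $C_\ge$ but not to $C_>$ would thus have a small open square to its upper right contained in $C_\ge\setminus C_>$. Now apply Theorems 3 and 4(a). ∎

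### F. Recovering [Zha20]

Deleting an edge preserves (3) and the costs of the remaining edges, provided that we average each $Q_e^{(u)}$ over the labels of any vertices that become isolated. So $\Lambda_L(P)$ is nondecreasing in $L$. The weak symmetrizability $L_w(P)=\sup\{\ell\ge0:\Lambda_\ell(P)<\Lambda\}$ therefore satisfies
$$L>L_w(P)\iff\Lambda_L(P)\ge\Lambda.$$

The strong symmetrizability $L_s(P)$ requires cost below $\Lambda$ for a family of couplings of the labels that includes the product coupling. Hence $L_s(P)\le L_w(P)$. In [Zha20], the regions $C_{\rm in}$ and $C_{\rm out}$ are the unions of $\mathcal R(P)$ over admissible $P$ with $L_w(P)<L$ and with $L_s(P)<L$, respectively. The three claims of that paper follow.

- **Inner bound** (Theorem 6 there). This is Theorem 3, since $C_{\rm in}=C_>$ once ties are excluded as in item 4 below.
- **Outer bound.** This follows from Theorem 4(a), since $C_\ge\subseteq C_{\rm out}$.
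- **Zero-rate converse** (Theorem 7 there). If $L\le L_s^*=\min_PL_s(P)$, then $\Lambda_L(P)<\Lambda$ for every admissible $P$, and Theorem 4(b) applies.

Our formulation departs from the printed one in five places. In each, the printed version leads to a false statement.

**1. Equality is required between all edges.** The printed definition compares only edges related by an automorphism. A path with an odd number of edges has no nontrivial side-preserving automorphism. So even a noiseless channel would have $L_s=L_w=\infty$. The proofs in [Zha20] compare all edges, as (3) does.

**2. List size $L$ corresponds to $L+1$ edges.** The printed definition counts $L$ edges. A single edge is always symmetrizable, so the converse would forbid unique decoding over a noiseless channel. The proofs in [Zha20] use $L+1$ edges. For achievability, our count gives the stronger claim.

**3. The kernel may depend on the edge.** The printed definition uses one common kernel. Our converse covers that special case, but achievability with that definition is false, as the following channel shows.

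Take $|\mathcal X|=|\mathcal Y|=7$, no constraints, and the six-edge graph $G=\{(a,b):1\le a\le b\le3\}$. The output has three $\mathcal X$-slots and three $\mathcal Y$-slots. The state picks $(a,b)\in G$, places the inputs in slots $a$ and $b$, and fills the other four slots. For uniform inputs, $H(X,Y|Z)\le\log6<\log7$, so $\mathcal R(P)$ has nonempty interior. The graph $G$ is symmetrizable by construction, so Theorem 4(b) rules out positive rate pairs for $L=5$.

However, a common kernel symmetrizes no graph with five or more edges. For such a kernel, the expressions (3) for two edges differ by a permutation of the vertices that takes one edge to the other. Their common value is invariant under this permutation. So $\mathcal E$ lies in a single orbit $\mathcal E'\subseteq\mathcal I\times\mathcal J$ of the invariance group, and $\mathcal E'$ is regular on each side.

Every possible output must display each pair $(x_i,y_j)$ with $(i,j)\in\mathcal E'$ on an edge of $G$. Choosing distinct labels shows that $|\mathcal I|,|\mathcal J|\le3$. If $|\mathcal E'|\ge5$, one side has three vertices, all of degree at least two. This is impossible, because each side of $G$ has a slot of degree one. The common-kernel definition would thus wrongly promise positive rates at $L=5$, under either way of counting edges.

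**4. Achievability excludes the tie $\Lambda_L(P)=\Lambda$.** Lemma 9 of [Zha20] also assumes strict inequality. To see that this is needed, give all states in the previous example cost $1=\Lambda$. Add a state of cost $0$ that reveals $(x,y)$ through new output symbols.

No symmetrizer of a graph with two or more edges can use the new state, since different edges can carry different labels. So $\Lambda_5(P)=\Lambda$ for every $P$. Yet the jammer keeps all his earlier attacks, and no positive rate pair is achievable with $L=5$.

**5. The converse concerns two positive rates.** This is the explicit form given in the second sentence of Theorem 7 of [Zha20]. The region need not be $\{(0,0)\}$. For the channel $Z=Y$, every list size is symmetrizable, but the second user can communicate when the first has a single message.

## IX. Open questions and future directions

- Our bounds do not decide the budgets in the countable exceptional set of Corollary 6.
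- We have not characterized the achievable pairs in which one rate is zero. For $L=1$, see [PS19].
- It is natural to try Lemma 1 on Gaussian AVMACs. The finite-dimensional compactness argument in Lemma 5 would need a replacement.
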